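# On Uniform Monotonicity, Uniform Convexity and the Failure of the Enflo–Pisier Theorems for Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a Banach space carries a continuous function which is uniformly convex on bounded sets, then it carries one whose modulus is of power type and whose gradient is uniformly continuous on bounded sets, and so does its dual. We show that all three conclusions fail when gradients are replaced by monotone operators. Given any positive nondecreasing function $\omega$, we construct a separable reflexive space which has an everywhere defined operator uniformly monotone on bounded sets, but on which every monotone operator has modulus $o(\omega)$ on each ball in its domain. A second reflexive space has such an operator with modulus of power type, but has no uniformly continuous one, and its dual has none at all. It follows that a proximal step with an operator kernel can be uniformly stable in a space where no kernel gives a Hölder rate.

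**Keywords:** Uniform monotonicity on bounded sets, uniform convexity on bounded sets, superreflexivity, reversible network, free group, generalized proximal point algorithm

**Mathematics Subject Classification:** Primary: 47H05, 46B20; Secondary: 46B07, 46B70, 90C25

## 1. Introduction

This paper compares uniformly monotone operators with uniformly convex functions as tools for regularization in Banach spaces. Butnariu, Iusem and Zălinescu [4] proved that a lower semicontinuous convex function is sequentially consistent exactly when it is uniformly convex on bounded sets. Answering a question of Reich, they deduced that such a function can have a solid domain only in a reflexive space.

Much more is now known. The space must be superreflexive [3]. By the theorems of Enflo [7] and Pisier [11], combined with Asplund averaging [1] (see [6, Chapter IV]), the space and its dual then have equivalent norms which are uniformly smooth and uniformly convex of power type. Thus one uniformly convex function on $X$ yields a function $f$ with all the uniformity required in [4, Section 4] for the iteration

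$$\omega_k\,[f'(x^k)-f'(x^{k+1})]\in\partial g(x^{k+1}).$$

This iteration involves only the operator $f'$. Suppose, then, that $X$ carries a monotone operator, not necessarily a gradient, which is uniformly monotone on a ball. The discussions in [4] of quadratic moduli, of uniform smoothness and of conjugation suggest three questions:

1) Does $X$ carry such an operator with a modulus of power type?

2) Does $X$ carry such an operator which is uniformly continuous?

3) Does $X^*$ carry such an operator?

We answer all three in the negative, in separable reflexive spaces. Theorem 5.2 shows that the best available modulus can be smaller than any prescribed one. Theorem 5.3 settles 2) and 3), even when the given operator has a modulus of power type. The operators we construct are everywhere defined, single valued and uniformly monotone on bounded sets. We make no claim about uniform monotonicity on the whole space.

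Section 2 characterizes the separable spaces which carry such operators by a linear inequality for reversible networks. Section 3 proves an equivariant form of this inequality for two spaces on which a free group acts. Section 4 contains the main tool, a theorem which transfers such an action to a finite group and preserves the inequality up to a change of exponent. Section 5 gives the counterexamples and their consequences for the proximal step.

We know of no earlier treatment of these questions. The differences between uniform monotonicity and uniform convexity for a given operator on Hilbert space are studied in [9]. The use of reversible chains together with a separation argument goes back to Ball [2]. His Markov type inequality was recently shown to force superreflexivity [10], whereas the inequality of Section 2 does not. The first space in Section 3 is a version on the circle of a space of Pisier and Xu [12], and the expression $\int u^2\,dw$ used there resembles Sherman's area-convex regularizer [16]. Section 4 draws on Haagerup's exponential kernels on free groups [8], on their analytic continuation [13], and on factorization by real interpolation [5].

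## 2. Uniform Monotonicity Versus Reversible Networks

**2.1.** All spaces are real, $B_X$ is the closed unit ball of $X$, and balls have positive radius. The *modulus of monotonicity* of a monotone operator $T$ on a set $E\subset\operatorname{dom}(T)$ is

$$\delta_T(E,t)=\inf\{\langle x^*-y^*,x-y\rangle:\ x,y\in E,\ x^*\in Tx,\ y^*\in Ty,\ \|x-y\|\ge t\}.$$

The operator is *uniformly monotone on $E$* if $\delta_T(E,t)>0$ for all $t>0$. It is *of power type on $E$* if $\delta_T(E,t)\ge ct^q$ for some $c,q>0$ and all $t\in(0,1]$. By a *kernel* on $X$ we mean a norm-to-weak\* continuous map $T:X\to X^*$ which is bounded and uniformly monotone on every bounded set.

A monotone map $T:B_X\to B_{X^*}$ is called *normalized*, and we write $\delta_T(t)=\delta_T(B_X,t)$. Restricting $T$ and its values to a subspace gives a normalized map whose modulus is no smaller.

Monotone operators are locally bounded in the interior of their domains [14]. So if $U$ is monotone and $B\subset\operatorname{dom}(U)$ is a ball, then $U$ is bounded by some $L>0$ on a ball $x_0+\varrho B_X\subset B$. Any selection $T$ of $x\mapsto L^{-1}U(x_0+\varrho x)$ is normalized, and

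$$\delta_U(B,\varrho t)\le L\varrho\,\delta_T(t).\tag{1}$$

**2.2.** Let a group $\Gamma$ act by linear isometries on a seminormed space $X$. A *$\Gamma$-network* is a finite set $I$ with weights

$$c(i,j,\gamma)=c(j,i,\gamma^{-1})\ge0\qquad(i,j\in I,\ \gamma\in\Gamma),$$

only finitely many of them nonzero, such that $\pi(i):=\sum_{j,\gamma}c(i,j,\gamma)>0$ for all $i$. If $\Gamma$ is trivial we speak of a *network* and write $c(i,j)$. For $f:I\to X$ put

$$Pf(i)=\frac1{\pi(i)}\sum_{j,\gamma}c(i,j,\gamma)\,\gamma f(j),\qquad \nabla f(i,j,\gamma)=\gamma f(j)-f(i),$$

$$\Delta=\mathrm{Id}-P,\qquad A_n=\frac1n\sum_{k=0}^{n-1}P^k,\qquad D_n=\nabla A_n .$$

We write $\sum_\pi$ and $\sum_c$ for weighted sums over vertices and edges, and set

$$[f]^2=\sum\nolimits_\pi\|f\|^2,\qquad[\nabla f]^2=\sum\nolimits_c\|\nabla f\|^2 .$$

A subscript on the bracket indicates the seminorm in use. For the weighted $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, $P$ is a contraction, $\nabla$ has norm at most $2$, and $\Delta A_n=(\mathrm{Id}-P^n)/n$ has norm at most $2/n$.

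Let $\tau_n^\Gamma(X)\le 2$ be the least constant such that $[D_nf]\le\tau_n^\Gamma(X)[f]$ for all $\Gamma$-networks and all $f$. Let $\tau_n(X)$ be the corresponding constant for the trivial group. Since $[f-A_mf]\le\frac m2[\Delta f]$, we have

$$[\nabla f]\le\tau_m^\Gamma(X)[f]+m[\Delta f].\tag{2}$$

In a Hilbert space $H$ we have $[\nabla f]^2=2\sum_\pi\langle f,\Delta f\rangle$, and so

$$\tau_n^\Gamma(H)\le 2n^{-1/2}.\tag{3}$$

In particular, $\tau_n(E)\to0$ for every finite dimensional normed space $E$. Summing squares shows that $\tau_n$ of an $\ell_2$-sum is the supremum of its values on the summands.

**2.3.** The next interpolation argument will be used twice. Let $\|\cdot\|_\infty\le V$ be two $\Gamma$-invariant norms on a vector space. Put

$$V_t(x)=\inf\{V(z):\|x-z\|_\infty\le t\},\qquad\|x\|^2=\int_0^\infty V_t(x)\,dt.\tag{4}$$

The integral is convex, even and homogeneous of degree two. Also $V_t(x)\ge\|x\|_\infty-t$, and $V_t(x)=0$ for $t\ge\|x\|_\infty$. Hence (4) defines an invariant norm, with

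$$\tfrac12\|x\|_\infty^2\le\|x\|^2\le\|x\|_\infty V(x).\tag{5}$$

**Lemma.** *Fix a $\Gamma$-network, an integer $n$ and $L\ge1$. Suppose that*

$$\sum\nolimits_cV_{1/2}(D_ng)\le\kappa\sum\nolimits_\pi V(g)$$

*whenever $\max_i\|g(i)\|_\infty\le2L$. Then $[D_nf]^2\le(2/L+5\kappa)[f]^2$ for every $f$, in the norm (4).*

**Proof.** Fix $t>0$. For $s=t/4$ and $s=Lt$ choose $z_s(i)$ such that $\|f(i)-z_s(i)\|_\infty\le s$ and $V(z_s(i))$ is arbitrarily close to $V_s(f(i))$. The function $g=z_{t/4}-z_{Lt}$ has $\|g(i)\|_\infty\le2Lt$. Since $\|D_n(f-z_{t/4})\|_\infty\le t/2$ on every edge,

$$V_t(D_nf)\le V_{t/2}(D_ng)+V(D_nz_{Lt}).$$

The hypothesis, applied to $g/t$, gives

$$\sum\nolimits_cV_t(D_nf)\le\kappa\sum\nolimits_\pi\big(V_{t/4}(f)+V_{Lt}(f)\big)+2\sum\nolimits_\pi V_{Lt}(f).$$

Integrating in $t$ proves the lemma. □

**2.4.** We can now express the existence of a kernel as a linear condition.

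**Proposition.** *For a separable Banach space $X$ the following conditions are equivalent:*

*(i) Some monotone operator on $X$ is uniformly monotone on a ball contained in its domain;*

*(ii) $\lim_{n\to\infty}\tau_n(X)=0$;*

*(iii) There is a kernel on $X$.*

*If $\tau_n(X)=O(n^{-\alpha})$ for some $\alpha>0$, then the kernel can be chosen of power type on every bounded set.*

**Proof.** Clearly (iii) implies (i). Assume (i). By (1) there is a normalized $T$ with $\delta_T>0$. Apply Lemma 2.3 with $V=\|\cdot\|_\infty$ equal to the norm of $X$, so that the integral in (4) is half the square of that norm. If $\max_i\|g(i)\|\le2L$ and $u=A_ng/(2L)$, then

$$\sum\nolimits_c\langle\nabla(Tu),\nabla u\rangle=2\sum\nolimits_\pi\langle Tu,\Delta u\rangle\le\frac2{nL}\sum\nolimits_\pi\|g\|.$$

On an edge where $V_{1/2}(D_ng)\ne0$, this quantity is at most $4L$ and $\|\nabla u\|\ge1/(4L)$. So we may take $\kappa=8/(n\,\delta_T(1/(4L)))$. Letting first $n$ and then $L$ tend to infinity gives (ii).

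The converse rests on the following claim.

*Claim. If $0<t\le1$ and $\tau_m(X)\le t/12$, then there is a monotone map $T:X\to B_{X^*}$ with $\delta_T(B_X,t)\ge\delta:=(t/(36m))^2$.*

Put $b(x,y)=1$ if $x,y\in B_X$ and $\|x-y\|\ge t$, and $b(x,y)=0$ otherwise. We need $\langle Tx-Ty,x-y\rangle\ge\delta\,b(x,y)$ for all $x,y$. By weak\* compactness it suffices to define $T$ on a finite set $I\subset X$.

For symmetric weights $c\ge0$ on $I\times I$ put

$$r(x)=\sum_yc(x,y)(x-y),\qquad d=\sum_x\|r(x)\|.$$

The maximum of $\sum c(x,y)\langle Tx-Ty,x-y\rangle$ over all maps $T:I\to B_{X^*}$ is $2d$. By the minimax theorem, it is enough to show that $d\ge\delta$ whenever $\sum c(x,y)b(x,y)=1$.

Let $\beta(x)=\sum_yc(x,y)b(x,y)$ and $\pi=(1-\varepsilon)\beta+\varepsilon/|I|$, with $0<\varepsilon<1/2$. Let $(Z_s)$ be the stationary reversible Markov process on $I$ with law $\pi$ and jump rates $c(x,y)/\pi(x)$. Let $J$ count its jumps along pairs with $b=1$ during the time interval $[0,1]$. These jumps have mean rate $1$ and rate at most $2$ at every state. Hence $\mathbb EJ=1$ and $\mathbb EJ(J-1)\le2$, so that $\mathbb P(J\ge1)\ge1/3$.

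The process

$$M_s=Z_s-Z_0+\int_0^s\frac{r(Z_u)}{\pi(Z_u)}\,du$$

is a martingale with the same jumps as $Z$. On the event $J\ge1$ we have $\sup_{s\le1}\|M_s\|\ge t/2$. Doob's inequality gives $\mathbb E\|M_1\|\ge t/6$, and therefore

$$\mathbb E\|Z_1-Z_0\|\ge t/6-d,\qquad\mathbb E\big\|\mathbb E(Z_1\mid Z_0)-Z_0\big\|\le d.$$

Consider the network given by the law of $(Z_0,Z_1)$, with $f(x)=x$. Since $\mathbb P(Z_0\notin B_X)\le\varepsilon$, we have $[f]\le1+o(1)$ and $[\Delta f]^2\le2d+o(1)$ as $\varepsilon\to0$. Now (2) yields $t/6-d\le t/12+m\sqrt{2d}$. This implies $d\ge\delta$ and proves the claim.

Assume (ii). Let $T_k$ be given by the claim for $t=2^{-k}$ and the least admissible $m$. The map

$$Ux=\sum_{j,k\ge1}2^{-j-k}\,T_k(x/j)$$

takes values in $B_{X^*}$ and is uniformly monotone on bounded sets. It is of power type on them if $\tau_n(X)=O(n^{-\alpha})$.

To obtain continuity, choose $(e_i)$ with dense span and $\sum\|e_i\|\le1$. Average $U(x+\sum_{i\le n}s_ie_i)$ over all $s_i\in\{1/n!,2/n!,\dots,1\}$, and let $Tx$ be the weak\* limit of these averages along a free ultrafilter. Then $\delta_T(E,t)\ge\delta_U(E+B_X,t)$, and $\|T(x+se_i)-Tx\|\le2|s|$ for rational $s$.

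If $(x,x^*)$ is monotonically related to the graph of $T$, testing at the points $x+se_i$ gives $\langle Tx-x^*,e_i\rangle=0$ for all $i$. Thus $T$ is maximal monotone. Being also bounded and single valued, it is norm-to-weak\* continuous. □

## 3. Two Spaces on the Circle

**3.1.** Call a continuous function from the circle $\mathbb T$ to $[0,1]$ a *plateau* if, in cyclic order, it vanishes on a nondegenerate arc, increases strictly, equals $1$ on a nondegenerate arc, and decreases strictly. Any two plateaus differ by an orientation preserving homeomorphism. The constant $1$ is a sum of two plateaus and also a sum of three.

Fix a plateau $h$ and write $\gamma u=u\circ\gamma^{-1}$. There are therefore orientation preserving homeomorphisms $\gamma_1,\dots,\gamma_5$ such that

$$\gamma_1h+\gamma_2h=1=\gamma_3h+\gamma_4h+\gamma_5h.$$

In this section and in Section 5, $\Gamma$ is the free group on five generators, acting through these homeomorphisms. Let $\Sigma$ consist of the generators and their inverses. In the group algebra $\mathbb R\Gamma$ put

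$$b=3\gamma_1+3\gamma_2-2\gamma_3-2\gamma_4-2\gamma_5.$$

The coefficients of $b$ sum to zero, $\|b\|_1=12$, and

$$bh=1.\tag{6}$$

**3.2.** Let $Y_0$ be the space of continuous functions of bounded variation on $\mathbb T$. We give it the norm (4) associated with the supremum norm and $V(u)=\operatorname{Var}(u)+\|u\|_\infty$.

**Lemma.** $\tau_n^\Gamma(Y_0)=O(n^{-1/6})$.

**Proof.** Take a $\Gamma$-network and $g$ with $\|g(i)\|_\infty\le a:=2L$ for all $i$. Let $\ell$ be normalized Lebesgue measure, and let $\Gamma$ act on measures by push-forward. Put

$$u=A_ng,\qquad w=A_nw_0,\qquad w_0(i)=|dg(i)|+\|g(i)\|_\infty\,\ell .$$

Then $|du(i)|\le w(i)$ and $\|u(i)\|_\infty\le w(i)(\mathbb T)$. Moreover, $w_0(i)$ has total mass $V(g(i))$.

Pointwise on $\mathbb T$,

$$\sum_{j,\gamma}c(i,j,\gamma)\,\big(\nabla u(i,j,\gamma)\big)^2=\pi(i)\,\big(2u\,\Delta u-\Delta(u^2)\big)(i).$$

Integrate against $w(i)$ and sum over $i$. By the symmetry of the weights, the last $\Delta$ can be moved onto $w$. We have $\|\Delta u(i)\|_\infty\le2a/n$ and $\sum_\pi\|\Delta w\|_{TV}\le\frac2n\sum_\pi V(g)$. Writing $W=w(i)+\gamma w(j)$ on the edge $(i,j,\gamma)$, we obtain

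$$\sum\nolimits_c\int(\nabla u)^2\,dW=2\sum\nolimits_\pi\Big(\int2u\,\Delta u\,dw-\int u^2\,d(\Delta w)\Big)\le\frac{12a^2}n\sum\nolimits_\pi V(g).\tag{7}$$

Fix an edge. Let $\varphi=\nabla u$, $O=\{|\varphi|>1/2\}$ and $z=\operatorname{sgn}(\varphi)(|\varphi|-1/2)_+$. Since $|d\varphi|\le W$, we have $\operatorname{Var}(z)\le W(O)$. If $O\ne\mathbb T$, then $z$ vanishes somewhere and $\|z\|_\infty\le\operatorname{Var}(z)$. If $O=\mathbb T$, then $\|z\|_\infty\le\|\varphi\|_\infty\le W(O)$. In both cases

$$V_{1/2}(\varphi)\le V(z)\le2W(O)\le8\int\varphi^2\,dW.$$

By (7), Lemma 2.3 applies with $\kappa=384L^2/n$. Take $L=n^{1/3}$. □

**3.3.** Let $\mathcal N$ be the space of finite nonatomic signed measures on $\mathbb T$. For $\nu\in\mathcal N$ of total mass zero put

$$|\nu|_0=\inf\{\|x\|:\ x\in Y_0,\ dx=\nu\}.$$

Lifting each value of a function shows that this quotient of $Y_0$ satisfies the estimate of Lemma 3.2. By (5) and integration by parts,

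$$\frac13\Big|\int h\,d\nu\Big|\le|\nu|_0\le\|\nu\|_{TV}.\tag{8}$$

For $k\ge1$ let $\mathcal N_k$ be $\mathcal N$ with the $\Gamma$-invariant norm

$$\|\nu\|_{(k)}=|\nu(\mathbb T)|+\frac1k\sup_{\nu'}\big|\nu-\nu(\mathbb T)\nu'\big|_0,$$

where $\nu'$ runs over the probability measures in $\mathcal N$.

**Lemma.** *We have $\tau_n^\Gamma(\mathcal N_k)=O(n^{-1/6}+1/k)$, with an absolute constant. Every probability measure $\nu\in\mathcal N$ satisfies*

$$\|\nu\|_{(k)}\le3,\qquad\max_{s\in\Sigma}\|s\nu-\nu\|_{(k)}\ge\frac1{36k}.$$

**Proof.** By (8), $\|\nu\|_{(k)}\le|\nu(\mathbb T)|+\frac2k\|\nu\|_{TV}$ for every $\nu\in\mathcal N$. This gives the bound $3$.

Write $f=f_0+\phi\,\ell$, where $\phi(i)=f(i)(\mathbb T)$. Then $[f_0]\le[f]$ and $[\phi]\le[f]$. The function $f_0$ has values of mass zero, so $[D_nf_0]=O(n^{-1/6})[f]$. The total mass of $D_n(\phi\ell)$ is the scalar function $D_n\phi$. Hence (3) gives

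$$[D_n(\phi\ell)]\le(2n^{-1/2}+4/k)[\phi].$$

Finally, write $b=\sum\beta_i\gamma_i$. For a probability measure $\nu$, (6) and (8) give

$$1=\sum_i\beta_i\int h\,d(\gamma_i^{-1}\nu-\nu)\le36\max_{s\in\Sigma}|s\nu-\nu|_0.\qquad\square$$

## 4. From a Free Group to Its Finite Quotients

**4.1.** A vector which is almost fixed by an average of isometries, but is moved by one of them, obstructs *equivariant* uniformly monotone operators. To obstruct all operators we need a finite group, over which any operator can be averaged. The next theorem supplies one. For a quotient $G$ of $\Gamma$, we denote by $\bar a\in\mathbb RG$ the image of $a\in\mathbb R\Gamma$.

**Theorem.** *Let a free group $\Gamma$ of finite rank act by linear isometries on a normed space $X_0$. Let $v\in B_{X_0}$, let $\mathcal A\subset\mathbb R\Gamma$ be finite, and let $\varepsilon>0$. Then there are a finite quotient $G$ of $\Gamma$ and a norm on $E=\mathbb RG$, invariant under left multiplication by $G$, such that:*

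*(i) $\|a\|\le2\|a\|_1$ for all $a\in E$;*

*(ii) For $a\in\mathcal A$ we have $\|\bar a\|\ge\frac14\|av\|$, and $\|\bar a\|\le\varepsilon$ if $av=0$;*

*(iii) For all integers $m,n\ge1$,*

$$\tau_n(E)\le7\big(\tau_m^\Gamma(X_0)+m/n\big)^{1/4}.$$

The proof occupies the rest of this section.

**4.2.** Percolation will produce exponential cutoffs. We shall need a cutoff which is square summable on $\Gamma$, and the following lemma lets us pass to a Gaussian.

**Lemma.** *There is a probability measure $\zeta$ on $(0,\infty)$ such that, for every $R>0$ and every finite real sequence $(\alpha_d)_{d\ge0}$,*

$$\Big|\sum_d\alpha_de^{-(d/R)^2}\Big|\le\sqrt2\,\Big(\int\Big|\sum_d\alpha_de^{-td/R}\Big|\,d\zeta(t)\Big)^{1/3}\Big(\sum_d|\alpha_d|\Big)^{2/3}.$$

**Proof.** For $s\ge0$,

$$e^{-s^2}=\frac1{2i\sqrt\pi}\int_{i\mathbb R}e^{z^2/4-zs}\,dz.$$

The contour can be moved to the rays $\arg z=\pm\pi/3$, because $\operatorname{Re}z^2\le-|z|^2/2$ in the intervening sectors. Put $\Phi(z)=\sum\alpha_de^{-zd/R}$. The left side of the asserted inequality is then at most

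$$\pi^{-1/2}\int_0^\infty e^{-y^2/8}\,|\Phi(ye^{i\pi/3})|\,dy.$$

On the first quadrant, $\Phi$ is analytic and bounded by $\sum|\alpha_d|$. Seen from $ye^{i\pi/3}$, the harmonic measure of the quadrant restricts on the positive real axis to $\frac13\zeta_y$, where $\zeta_y$ is a probability measure. Subharmonicity of $\log|\Phi|$ and Jensen's inequality give

$$|\Phi(ye^{i\pi/3})|\le\Big(\int|\Phi|\,d\zeta_y\Big)^{1/3}\Big(\sum|\alpha_d|\Big)^{2/3}.$$

Let $\zeta$ be the average of the $\zeta_y$ with respect to the probability density $(2\pi)^{-1/2}e^{-y^2/8}$ on $(0,\infty)$. A second application of Jensen's inequality finishes the proof. □

**4.3.** Fix $R>0$ and positive integers $N$ and $r$. Let $\beta(r)$ be the cardinality of a ball of radius $r$ in the Cayley tree of $\Gamma$. Free groups are residually finite, so $\Gamma$ has a finite quotient $G$ whose Cayley graph, with edges $\{x,xs\}$, has girth greater than $3N\beta(r)$.

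Choose $t$ with law $\zeta$. Given $t$, declare the edges of this graph open independently with probability $e^{-t/R}$. Any $d$ given edges are all open with probability

$$\rho(d)=\int e^{-td/R}\,d\zeta(t).$$

This decreases to $0$ as $d\to\infty$. For fixed $d$ it tends to $1$ as $R\to\infty$.

For $S\subset G$ with $|S|\le3N$, let $F(S)$ be the union of all paths of length at most $r$ starting in $S$. This graph has at most $3N\beta(r)$ vertices, so it is a forest. Let $\mathcal C(S)$ be the family of those open clusters of $F(S)$ which meet $S$.

A *chart* of a subtree $C$ of the Cayley graph is a map $\iota:C\to\Gamma$ with $\iota(xs)=\iota(x)s$ along the edges of $C$. Charts exist and are unique up to left multiplication by $\Gamma$. Fix a chart $\iota_C$ for every subtree $C$. For $a\in\mathbb RG$ put

$$a_C=\sum_{x\in C}a(x)\,\iota_C(x)v\in X_0,\qquad|a|(C)=\sum_{x\in C}|a(x)|.$$

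The number $\|a_C\|$ does not depend on the chart and is at most $|a|(C)$. Define

$$p_S(a)^2=\mathbb E\sum_{C\in\mathcal C(S)}\|a_C\|^2,\qquad p(a)=\max_{|S|\le N}p_S(a).$$

Then $p$ is a left invariant seminorm on $\mathbb RG$, and $p\le\|\cdot\|_1$.

For each $a$, let $S_a$ be any set of at most $N$ points outside which $|a|\le\|a\|_1/N$. Errors will be measured by

$$\xi=N^2\rho(r)+\inf_{d\ge1}\big(\beta(d)/N+\rho(d)\big),\qquad\eta=\sqrt{11\,\xi}.$$

For fixed $R$, we can make $\eta$ as small as we wish by taking first $N$ and then $r$ large.

**4.4.** Let $S'\subset S$, with $|S'|\le N$ and $|S|\le3N$. Every $C\in\mathcal C(S')$ lies in a unique $\widehat C\in\mathcal C(S)$.

**Lemma.** *(i) The map $C\mapsto\widehat C$ is injective outside an event of probability at most $\xi$.*

*(ii) $\mathbb E\sum_{C\in\mathcal C(S')}|a|(\widehat C\setminus C)\le\xi\|a\|_1$.*

*(iii) The expected sum of $|a|(Q)^2$ over those $Q\in\mathcal C(S)$ which miss $S_a$ is at most $\xi\|a\|_1^2$.*

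*(iv) For all $a,a'\in\mathbb RG$,*

$$p(a-a')^2\le p_{S_a}(a-a')^2+p_{S_{a'}}(a-a')^2+\eta^2(\|a\|_1+\|a'\|_1)^2.$$

**Proof.** Suppose that $y\in S'\cap C$ and $x\in\widehat C\setminus C$. The unique path from $y$ to $x$ in $F(S)$ is open. It has length greater than $r$, since otherwise it would lie in $F(S')$. For fixed $y$ and $x$ this event has probability at most $\rho(r)$. Summing over $x,y\in S'$ gives (i). Summing over $y\in S'$ and over $x$ with weights $|a(x)|$ gives (ii).

The expectation in (iii) is at most

$$\sum_{x,y\notin S_a}|a(x)|\,|a(y)|\,\rho(\operatorname{dist}(x,y)).$$

Pairs at distance at most $d$ contribute at most $\|a\|_1^2\beta(d)/N$. The other pairs contribute at most $\|a\|_1^2\rho(d)$.

For (iv), let $z=a-a'$. Choose $S''$ with $|S''|\le N$ and $p(z)=p_{S''}(z)$, and take $S=S''\cup S_a\cup S_{a'}$. We have

$$\big|\,\|z_C\|^2-\|z_{\widehat C}\|^2\big|\le2\|z\|_1\,|z|(\widehat C\setminus C).$$

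So, for each of the three sets $S'=S'',S_a,S_{a'}$, parts (i) and (ii) give

$$\Big|\,p_{S'}(z)^2-\mathbb E\sum_{Q\in\mathcal C(S),\ Q\cap S'\ne\emptyset}\|z_Q\|^2\Big|\le3\xi\|z\|_1^2.$$

By (iii), the clusters which miss both $S_a$ and $S_{a'}$ contribute at most $2\xi(\|a\|_1^2+\|a'\|_1^2)$. Adding these four errors proves (iv). □

**4.5.** The seminorm $p$ inherits the inequality (2), up to a small error in $\ell_1$. This is where $\Gamma$-networks are needed.

**Lemma.** *For every network $I$, every $f:I\to\mathbb RG$ and every $m\ge1$,*

$$[\nabla f]_p\le2\tau_m^\Gamma(X_0)[f]_p+2m[\Delta f]_p+5m\eta[f]_1.$$

**Proof.** Write $S_i=S_{f(i)}$ and fix the configuration of open edges. Call a pair $(i,j)$ *regular* if the maps of $\mathcal C(S_i)$ and of $\mathcal C(S_j)$ into $\mathcal C(S_i\cup S_j)$ are both injective. For a regular pair, call $C\in\mathcal C(S_i)$ and $C'\in\mathcal C(S_j)$ *partners* if $\widehat C=\widehat{C'}$. Partners determine a unique $\gamma\in\Gamma$ such that $\iota_C$ and $\gamma\iota_{C'}$ are restrictions of one chart of $\widehat C$. Put

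$$g(i,j,C)=\gamma\,f(j)_{C'}$$

if $C$ has a partner $C'$ for the pair $(i,j)$, and $g(i,j,C)=0$ otherwise.

We first show that

$$\mathbb E\sum_{C\in\mathcal C(S_i)}\|g(i,j,C)-f(j)_C\|^2\le\eta^2\|f(j)\|_1^2.\tag{9}$$

Put $a=f(j)$ and distinguish three cases.

- The event that $(i,j)$ is not regular contributes at most $2\xi\|a\|_1^2$, by Lemma 4.4(i).
- For partners, the norm in (9) is at most $\|a\|_1$, and also at most $|a|(\widehat C\setminus C)+|a|(\widehat{C'}\setminus C')$. By Lemma 4.4(ii), these terms contribute at most $2\xi\|a\|_1^2$.
- If the pair is regular and $C$ has no partner, then $\widehat C$ misses $S_j$. By Lemma 4.4(iii), these terms contribute at most $\xi\|a\|_1^2$.

This proves (9).

For the fixed configuration, form a $\Gamma$-network whose vertices are the pairs $(i,C)$ with $C\in\mathcal C(S_i)$, together with one extra vertex $\ast$. For each $j$, join $(i,C)$ with weight $c(i,j)$ to its partner $(j,C')$, using the label $\gamma$. If there is no partner, join it instead to $\ast$, with the same weight in both directions and the identity label. These weights have the required symmetry, and $(i,C)$ has total weight $\pi(i)$. Finally give $\ast$ a loop of large weight.

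Apply (2) to the function which equals $f(i)_C$ at $(i,C)$ and $0$ at $\ast$. As the weight of the loop tends to infinity, the contribution of $\ast$ to the last term of (2) tends to zero. We obtain

$$\begin{aligned}
\Big(\sum_{i,j,C}c(i,j)\,\|g(i,j,C)-f(i)_C\|^2\Big)^{1/2}\le{}&\tau_m^\Gamma(X_0)\Big(\sum_{i,C}\pi(i)\|f(i)_C\|^2\Big)^{1/2}\\
&+m\Big(\sum_{i,C}\pi(i)\Big\|f(i)_C-\sum_j\frac{c(i,j)}{\pi(i)}\,g(i,j,C)\Big\|^2\Big)^{1/2}.
\end{aligned}$$

Take $L^2$ norms with respect to the configuration, and use (9) to replace $g(i,j,C)$ by $f(j)_C$ on both sides. By the inequalities of Minkowski and Jensen,

$$\Big(\sum_{i,j}c(i,j)\,p_{S_i}\big(f(j)-f(i)\big)^2\Big)^{1/2}\le\tau_m^\Gamma(X_0)[f]_p+m[\Delta f]_p+(m+1)\eta[f]_1.$$

By Lemma 4.4(iv) and the symmetry of $c$, the number $[\nabla f]_p$ is at most $\sqrt2$ times the left side, plus $2\eta[f]_1$. The lemma follows. □

**4.6. Proof of Theorem 4.1.** The order in which the parameters are chosen matters. Let $\mathcal B$ be a ball about the identity of $\Gamma$ which contains the supports of the elements of $\mathcal A$, and let $d_0$ be its number of edges. Let $\alpha\ge1$ be an upper bound for their $\ell_1$ norms. Put $\sigma=\min\{1,\varepsilon/(4\alpha)\}$, and choose an integer $j_0\ge1$ with $2^{-j_0}\le\sigma$.

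For each $a\in\mathcal A$ choose $\lambda\in B_{X_0^*}$ with $\langle\lambda,av\rangle=\|av\|$. Take $R$ so large that $1-\rho(d_0)\le\frac14\sigma^264^{-j_0}$ and that, whenever $av\ne0$,

$$\sum_{x\in\Gamma}a(x)\,e^{-(|x|/R)^2}\langle\lambda,xv\rangle\ge\tfrac34\|av\|.\tag{10}$$

Here $|x|$ is word length. Next define $M\ge1$, and choose integers $K$ and $n_0$, so that

$$M^2=\sum_{x\in\Gamma}e^{-2(|x|/R)^2}<\infty,\qquad K\ge\frac{j_0+M^2}{\sigma^2},\qquad n_0\ge(M/\sigma)^4.$$

Only now choose $N,r\ge|\mathcal B|$ such that

$$\eta\le\tfrac12\sigma\,8^{-j_0},\qquad50\cdot256^K\,n_0^2\,\eta^2\le n_0^{-1/2}.\tag{11}$$

Let $G$ and $p$ be as in Subsection 4.3. On $\mathbb RG$ define

$$q_j(a)^2=4^{-j}\|a\|_1^2+64^j\,p(a)^2,$$

$$|a|_k^2=\min\Big\{\sum_{j=0}^kq_j(a_j)^2+M^2\|a'\|_2^2\ :\ a=a'+\sum_{j=0}^ka_j\Big\},$$

$$\|a\|^2=\frac1K\sum_{k=1}^K|a|_k^2+\sigma^2\|a\|_2^2.$$

These are left invariant norms. Since $|a|_k^2\le q_0(a)^2\le2\|a\|_1^2$, assertion (i) holds.

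*Proof of (ii).* For $\lambda\in B_{X_0^*}$ and $z\in\mathbb RG$ put

$$\Lambda(z)=\sum_{|x|\le r}z(\bar x)\,e^{-(|x|/R)^2}\langle\lambda,xv\rangle.$$

Clearly $|\Lambda(z)|\le M\|z\|_2$. For $d\le r$ let $\alpha_d=\sum_{|x|=d}z(\bar x)\langle\lambda,xv\rangle$. Let $C$ be the cluster of the identity in $F(\{1\})$, with the chart which fixes the identity. Then $\sum_d\alpha_de^{-td/R}$ is the conditional expectation of $\langle\lambda,z_C\rangle$ given $t$. Lemma 4.2 therefore gives

$$|\Lambda(z)|\le\sqrt2\,p(z)^{1/3}\|z\|_1^{2/3}\le\sqrt2\;2^{-j/3}q_j(z)\qquad(j\ge0).$$

By the Cauchy–Schwarz inequality, $|\Lambda(z)|\le3|z|_k$ for every $k$. Hence $|\Lambda(z)|\le3\|z\|$, and (10) yields $\|\bar a\|\ge\frac14\|av\|$ for $a\in\mathcal A$.

Suppose now that $a\in\mathcal A$ and $av=0$. Take for $S_{\bar a}$ the image of $\mathcal B$. When all $d_0$ edges of this image are open, $\bar a_C=0$ for every $C\in\mathcal C(S_{\bar a})$. Lemma 4.4(iv), with $a'=0$ and $S_{a'}=\emptyset$, gives

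$$p(\bar a)^2\le\big(1-\rho(d_0)+\eta^2\big)\alpha^2\le\sigma^264^{-j_0}\alpha^2.$$

Thus $|\bar a|_k^2\le q_{j_0}(\bar a)^2\le2\sigma^2\alpha^2$ for $k\ge j_0$. Consequently

$$\|\bar a\|^2\le\frac{2j_0\alpha^2}K+3\sigma^2\alpha^2\le5\sigma^2\alpha^2\le\varepsilon^2.$$

*Proof of (iii).* Put $\theta=\tau_m^\Gamma(X_0)+m/n$, so that $\theta\ge1/n$. We may assume $\theta\le1$, and then $m\le n$. If $n>n_0$, then (3) and the bounds $\sigma\|a\|_2\le\|a\|\le2M\|a\|_2$ give

$$\tau_n(E)\le4(M/\sigma)\,n^{-1/2}\le4n^{-1/4}\le4\theta^{1/4}.$$

Suppose that $n\le n_0$. Lemma 4.5, applied to $A_nf$, shows that on every network

$$[D_nf]_p\le4\theta[f]_p+5m\eta[f]_1.$$

Let $l\ge0$ be the largest integer with $16^l\theta\le1$. Then

$$4^{-l}\le4\theta^{1/2},\qquad64^l\theta^2\le\theta^{1/2},\qquad l\le\sqrt n.$$

For $j+l\le K$, the estimate $[D_nf]_1\le2[f]_1$ and (11) give

$$[D_nf]_{q_{j+l}}^2\le\big(4^{1-l}+32\cdot64^l\theta^2+50\cdot256^Km^2\eta^2\big)[f]_{q_j}^2\le49\,\theta^{1/2}[f]_{q_j}^2.$$

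Given $f$ and $k$, decompose each $f(i)$ optimally for $|\cdot|_k$, and apply $D_n$ to every component. Move the component of level $j$ to level $j+l$, and use (3) for the $\ell_2$ component. This gives

$$[D_nf]_{|\cdot|_{k+l}}^2\le49\,\theta^{1/2}\,[f]_{|\cdot|_k}^2\qquad(1\le k\le K-l).$$

It remains to treat the levels $k\le l$ and the last term in the definition of the norm. Since $|\cdot|_k\le M\|\cdot\|_2$, their total contribution to $[D_nf]^2$ is at most

$$\Big(\frac{lM^2}K+\sigma^2\Big)\frac4n\,[f]_2^2\le8n^{-1/2}\sigma^2[f]_2^2\le8\,\theta^{1/2}\sigma^2[f]_2^2.$$

Adding these estimates gives $[D_nf]^2\le49\,\theta^{1/2}[f]^2$. □

## 5. The Counterexamples and Stability of the Proximal Step

**5.1.** We return to the group $\Gamma$ of Subsection 3.1. Put

$$\mu=\frac1{10}\sum_{s\in\Sigma}s,\qquad\mu_n=\frac1n\sum_{k=0}^{n-1}\mu^k,$$

so that $\|\mu_n\|_1=1$ and $\|(1-\mu)\mu_n\|_1\le2/n$.

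Suppose that a finite quotient $G$ of $\Gamma$ acts isometrically on a normed space $E$, and let it act on $E^*$ by $\langle gy,x\rangle=\langle y,g^{-1}x\rangle$. If $T$ is normalized, then so is

$$\widetilde Tx=\frac1{|G|}\sum_{g\in G}g^{-1}T(gx).$$

The map $\widetilde T$ commutes with $G$ and satisfies $\delta_{\widetilde T}\ge\delta_T$. It also inherits any modulus of continuity of $T$.

**Lemma.** *If $x\in B_E$ and $\|sx-x\|\ge t$ for some $s\in\Sigma$, then $\delta_T(t)\le20\|x-\mu x\|$ for every normalized $T$ on $E$.*

**Proof.** All terms of the following sum are nonnegative, and $\Sigma$ is symmetric. Hence

$$\delta_T(t)\le\sum_{s\in\Sigma}\langle\widetilde Tx-\widetilde T(sx),\,x-sx\rangle=20\,\langle\widetilde Tx,\,x-\mu x\rangle.\qquad\square$$

**5.2.** The next theorem answers question 1). For $\omega(t)=e^{-1/t}$ it excludes all moduli of power type.

**Theorem.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing. There is a separable reflexive Banach space $X$ such that:*

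*(i) There is a kernel on $X$;*

*(ii) For every monotone operator $U$ on $X$ and every ball $B\subset\operatorname{dom}(U)$,*

$$\lim_{t\searrow0}\frac{\delta_U(B,t)}{\omega(t)}=0.$$

**Proof.** Choose integers $n_k\ge k/\omega((k+1)^{-2})$. Apply Theorem 4.1 with

$$X_0=\mathcal N_k,\qquad v=\ell/3,\qquad\mathcal A=\{(s-1)\mu_{n_k}:s\in\Sigma\},\qquad\varepsilon=1.$$

Call the resulting space $E_k$, and let $X$ be the $\ell_2$-sum of the $E_k$. Since these are finite dimensional, $X$ is separable and reflexive.

Lemma 3.3 and Theorem 4.1(iii), with $m=\lceil\sqrt n\,\rceil$, give

$$\tau_n(E_k)=O\big((n^{-1/12}+1/k)^{1/4}\big)$$

with an absolute constant. In addition, $\tau_n(E_k)\to0$ for each fixed $k$. Therefore $\tau_n(X)=\sup_k\tau_n(E_k)\to0$, and (i) follows from Proposition 2.4.

The vector $x=\frac12\overline{\mu_{n_k}}$ lies in $B_{E_k}$ and satisfies $\|x-\mu x\|\le2/n_k$. Apply Lemma 3.3 to the probability measure $\mu_{n_k}\ell$. By Theorem 4.1(ii), we get $\|sx-x\|\ge1/(864k)$ for some $s\in\Sigma$. Lemma 5.1 now shows that every normalized map $T$ on $X$ satisfies

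$$\delta_T\Big(\frac1{864k}\Big)\le\frac{40}{n_k}\qquad(k\ge1).$$

Given $U$ and $B$, take $L$ and $\varrho$ as in (1). If $k$ is large and $(k+1)^{-2}\le t\le k^{-2}$, then $t\le\varrho/(864k)$. Hence

$$\delta_U(B,t)\le\frac{40L\varrho}{n_k}\le\frac{40L\varrho}k\,\omega(t).\qquad\square$$

**5.3.** Questions 2) and 3) have negative answers even in the presence of a modulus of power type.

**Theorem.** *There is a separable reflexive Banach space $Y$ such that:*

*(i) There is a kernel on $Y$ which is of power type on every bounded set;*

*(ii) No map from a ball of $Y$ into $Y^*$ is both uniformly monotone and uniformly continuous;*

*(iii) No monotone operator on $Y^*$ is uniformly monotone on a ball contained in its domain.*

**Proof.** Apply Theorem 4.1 with $X_0=Y_0$, $v=h/2$, $\varepsilon=1/k$ and

$$\mathcal A=\{b,\ \mu_kb\}\cup\{(s-1)b:s\in\Sigma\}.$$

Here $\|v\|\le1$ by (5). Call the resulting space $E_k$, and let $Y$ be the $\ell_2$-sum of the $E_k$. Lemma 3.2 and Theorem 4.1(iii) give $\tau_n(Y)=O(n^{-1/48})$. So (i) follows from Proposition 2.4.

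By (6), $bv$ is the constant function $1/2$. It is fixed by $\Gamma$ and, by (5), has norm at least $1/3$. Hence in $E_k$ we have

$$\frac1{12}\le\|\bar b\|\le24,\qquad\|\mu_k\bar b\|\ge\frac1{12},\qquad\max_{s\in\Sigma}\|s\bar b-\bar b\|\le\frac1k.\tag{12}$$

The coefficients $\beta_i$ of $b$ sum to zero, and the identity $\bar1\in\mathbb RG$ has norm at most $2$. So every $y\in E_k^*$ satisfies

$$|\langle y,\bar b\rangle|=\Big|\sum_i\beta_i\,\langle\gamma_i^{-1}y-y,\,\bar1\rangle\Big|\le24\max_{s\in\Sigma}\|sy-y\|.\tag{13}$$

Suppose that (ii) fails. Normalizing, restricting and averaging, we obtain equivariant normalized maps $T_k$ on $E_k$. They have a common modulus of continuity, and $\delta_{T_k}(1/288)\ge\delta$ for some $\delta>0$ independent of $k$.

Put $x_k=\bar b/24\in B_{E_k}$ and $y_k=T_kx_k-T_k0$. By (12), $\langle y_k,x_k\rangle\ge\delta$. On the other hand, (12) and the common modulus of continuity give

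$$\max_{s\in\Sigma}\|sy_k-y_k\|=\max_{s\in\Sigma}\|T_k(sx_k)-T_kx_k\|\to0.$$

Then (13) implies $\langle y_k,x_k\rangle\to0$, a contradiction.

To prove (iii), choose $y_0\in B_{E_k^*}$ with $\langle y_0,\mu_k\bar b\rangle\ge1/12$, and put $y=\mu_ky_0\in B_{E_k^*}$. Since $\mu_k$ is symmetric, $\langle y,\bar b\rangle\ge1/12$. By (13), some $s\in\Sigma$ satisfies $\|sy-y\|\ge1/288$, whereas $\|y-\mu y\|\le2/k$.

The space $Y^*$ is the $\ell_2$-sum of the $E_k^*$. By Lemma 5.1, every normalized map $T$ on $Y^*$ therefore has $\delta_T(1/288)\le40/k$ for all $k$. So $\delta_T(1/288)=0$, and (1) gives (iii). □

**5.4.** The space $X\oplus_2Y$ has a kernel and fails in all three ways at once. Indeed, Proposition 2.4 applies to it, and each obstruction passes from a summand to the sum.

Neither $X$ nor $Y$ is superreflexive, because of the theorems of Enflo and Pisier recalled in the introduction. Their ultrapowers along a free ultrafilter on $\mathbb N$ are therefore not reflexive. Applying a kernel coordinatewise to chosen representatives $(x_n)$ with $\|x_n\|\le\|x\|$ gives an everywhere defined operator on the ultrapower which is uniformly monotone on bounded sets. Thus the reflexivity conclusion of [4, Corollary 4.3] also depends on the operator being a subdifferential.

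**5.5.** The modulus of monotonicity measures exactly the stability of a proximal step under errors in the objective. Let $T:X\to X^*$ be monotone, and let $g$ be a proper, lower semicontinuous, convex function with $\operatorname{dom}(g)\subset B_X$. Consider the inclusion

$$0\in Tx+\partial g(x).\tag{14}$$

A step of the generalized proximal point algorithm with $T$ in place of $f'$ has this form, with $g$ replaced by $g/\omega_k-Tx^k$.

If $X$ is reflexive and $T$ is a kernel, then $T+\partial g$ is maximal monotone [15]. Its domain is bounded, so it is surjective. In this case (14) has a solution, and the solution is unique.

Let $\Omega_T(\varepsilon)$ be the supremum of $\|x-x'\|$, where $x$ and $x'$ solve (14) for two such functions $g$ and $g'$ which have the same domain and satisfy $|g-g'|\le\varepsilon$ on it.

**Corollary.** *Let $\vartheta:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\vartheta(\varepsilon)\to0$ as $\varepsilon\searrow0$. There is a separable reflexive space $X$ with a kernel $T$ such that $\Omega_T(\varepsilon)\to0$, while*

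$$\limsup_{\varepsilon\searrow0}\frac{\Omega_U(\varepsilon)}{\vartheta(\varepsilon)}=+\infty$$

*for every monotone map $U:X\to X^*$.*

**Proof.** We first show that, for every monotone map $U$,

$$\Omega_U(\varepsilon)=\sup\{\|x-x'\|:\ x,x'\in B_X,\ \langle Ux-Ux',x-x'\rangle\le2\varepsilon\}.\tag{15}$$

If $x$ and $x'$ solve the two inclusions, then

$$\langle Ux,x-x'\rangle\le g(x')-g(x),\qquad\langle Ux',x'-x\rangle\le g'(x)-g'(x').$$

Adding these gives one inequality in (15).

Conversely, take $x$ and $x'$ as on the right side of (15), and let $z$ be their midpoint. Define $g=-\langle Ux,\cdot-z\rangle$ and $g'=-\langle Ux',\cdot-z\rangle$ on the segment $[x,x']$, and let both be $+\infty$ elsewhere. Then $|g-g'|\le\varepsilon$ on the segment, and $x$ and $x'$ solve the respective inclusions. This proves (15).

Choose a positive nondecreasing function $\omega$ with $\vartheta(\omega(t))\le t^2$, and let $X$ and $T$ be given by Theorem 5.2. By (15), $\Omega_T(\varepsilon)\to0$. For any monotone map $U$ and all small $t$ we have $\delta_U(B_X,t)<\omega(t)$, so $\Omega_U(\omega(t))\ge t$. Hence

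$$\frac{\Omega_U(\omega(t))}{\vartheta(\omega(t))}\ge\frac1t,$$

and $\omega(t)\to0$ as $t\searrow0$. □

Taking $\vartheta(\varepsilon)=1/\log(2+1/\varepsilon)$ gives a space in which some kernel makes the proximal step uniformly stable, but none does so at a Hölder rate.
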